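\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[top=3cm,bottom=2cm,left=3cm,right=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\ee}{\mathrm e}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Verifying the Selected Completely at Random Assumption without the Positive Set: Finite-Sample Validity and Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods of positive-unlabeled (PU) learning rely on the SCAR (Selected Completely at Random) assumption, under which all positive observations have the same chance of being labeled. Teisseyre, Furma\'nczyk and Mielniczuk proposed a test of SCAR for a known class prior. Their main theorem controls its type I error when an oracle reveals which observations are positive. In this work, we remove the oracle. We construct a p-value from PU data and the class prior which is super-uniform under every SCAR distribution in finite samples. The resulting test is consistent against every alternative that any valid test can detect. It is also minimax optimal. If the feature space is divided into $K$ cells and the Bayes error on these cells is at most $\omega$, then the smallest mean deviation of the propensity score that can be detected from $n$ observations has exact order
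\[
\min\Big\{1,\ w+\sqrt w\,\Big(\frac{K}{n\log^3(\ee w\sqrt n)}\Big)^{1/4}\Big\},
\qquad w=\omega+\frac1{\sqrt n}+\frac{K}{n\log n}.
\]
Our test attains this order without knowing $\omega$. For $K\le n$, it follows that the oracle can be removed at the cost of a constant factor if and only if $\omega=O(n^{-1/2})$ and $K=O(\sqrt n\log n)$.
\end{abstract}

\section{Introduction}

In positive-unlabeled (PU) learning, a binary classifier is built from a sample in which some of the positive observations carry a label and all other observations carry none \cite{BD,EN}. Medical records are a typical source of such data. A recorded diagnosis confirms a disease, while a patient without one may be either healthy or undiagnosed.

What can be learned from PU data depends on how the labeled observations were selected. Under the SCAR (Selected Completely at Random) assumption, the probability that a positive observation is labeled, called the propensity score, is a constant. It then suffices to rescale a classifier trained to separate labeled from unlabeled observations \cite{EN}. Under the weaker SAR (Selected at Random) assumption, the propensity score varies with the features and usually needs a model of its own \cite{BRD}. It is therefore useful to check SCAR before choosing a method.

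Teisseyre, Furma\'nczyk and Mielniczuk \cite{TFM} introduced a test for this purpose, assuming a known class prior. They approximate the set $\PP$ of positive observations, draw artificial SCAR labels on it, and compare these with the observed labels. Their main result, Theorem 1 in \cite{TFM}, states that the p-value is super-uniform when the true set $\PP$ is used. This set is not observed, and the statement does not extend to its approximation. Section \ref{sec:hyp} gives a one-dimensional example in which the type I error tends to one.

Two later works treat an unknown class prior. Liu et al.\ \cite{Liu} derive an asymptotic empirical likelihood ratio test in an exponential tilting model. He, Liang and Liu \cite{He} build several approximate positive sets by controlling the false discovery rate, and combine bootstrap tests on these sets by a Bonferroni correction. With no information on the prior, every PU distribution is compatible with SCAR, so tests of this kind can be valid and have power only on a restricted family of SCAR distributions. We are not aware of earlier work that gives finite-sample validity over all SCAR distributions with a given prior, or that determines how much power is lost by not observing $\PP$.

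In this work, we solve both problems in the setting of \cite{TFM}. Theorem \ref{thm:level} gives super-uniformity without the oracle, and with no condition on the feature distribution, the overlap of the classes or the accuracy of a classifier. Theorem \ref{thm:power} shows that the test is consistent whenever a valid test can be, and that it detects every deviation from SCAR of the order displayed in the abstract. Theorem \ref{thm:lower} shows that no valid test improves this order, including its logarithmic factors. Corollary \ref{cor:oracle} then identifies when the oracle helps.

We use several known ideas. Replacing a nuisance parameter by a confidence bound follows Berger and Boos \cite{BB}. Unbiased estimation of a smooth surrogate function, and lower bounds from priors with matching moments, come from the estimation of nonsmooth functionals \cite{LNS,CL,VV,WY,JHW}. One-sided nonparametric hypotheses were studied in \cite{JN}. The closest work in technique concerns tolerant testing \cite{CJKL,KMWB}, where rates of a similar geometric-mean form were obtained up to logarithmic factors. In particular, scaling each cell by the sum and the difference of pilot counts is taken from Canonne et al.\ \cite{CJKL}. Those results do not apply directly here, since our null hypothesis is one-sided and our alternative is defined through the unobserved class variable.

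\section{Background}

\subsection{Positive-unlabeled learning}
Let $(X_i,Y_i,S_i)$, $i=1,\ldots,n$, be independent copies of a triple $(X,Y,S)$ with distribution $P$. Here $X\in\mathbb R^d$ is the feature vector, $Y\in\{0,1\}$ is the class, and $S\in\{0,1\}$ indicates a label, with $S\le Y$. We observe only $\D=\{(X_i,S_i):i\le n\}$, so the positive set $\PP=\{i:Y_i=1\}$ is hidden. As in \cite{TFM}, the class prior $\pi=P(Y=1)\in(0,1)$ is known, and all distributions below have this prior.

The test uses a partition of $\mathbb R^d$ into $K$ nonempty measurable cells, such as a grid, the leaves of a tree, or bins of a classifier's score. We write $Z\in\{1,\ldots,K\}$ for the cell containing $X$. Table \ref{tab:not} lists the notation. Logarithms are natural, $\ee$ is their base, and $x_+=\max(x,0)$.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:not}
\begin{tabular}{ll}
\toprule
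Notation & Meaning\\
\midrule
$c=P(S=1|Y=1)=P(S=1)/\pi$ & labeling frequency\\
$y(x)=P(Y=1|X=x)$ & posterior probability of the positive class\\
$e(x)=P(S=1|X=x,Y=1)$ & propensity score\\
$s(x)=P(S=1|X=x)=e(x)y(x)$ & posterior probability of a label\\
$p_j=P(Z=j)$ & probability of cell $j$\\
$y_j,\ e_j,\ s_j=e_jy_j$ & $y,e,s$ with $X=x$ replaced by $Z=j$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{SCAR and SAR assumptions}

\begin{assumption}[SCAR]
Given $Y=1$, we have $e(X)=c$ almost surely.
\end{assumption}

Following \cite{TFM}, we speak of SAR when this assumption fails. The part of SCAR that is visible in PU data is described by the next lemma, a standard identifiability fact for mixture proportions (cf.\ \cite{EN,BLS}).

\begin{lemma}\label{lem:id}
The law of $(X,S)$ under $P$ is also its law under some SCAR distribution with prior $\pi$ if and only if $s(X)\le c$ almost surely.
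\end{lemma}
\begin{proof}
Both $s$ and $c$ are determined by $\pi$ and the law of $(X,S)$, and SCAR gives $s=cy\le c$. Conversely, if $s\le c$ and $c>0$, take posterior $s/c$ and propensity score $c$. The prior is then $Es(X)/c=\pi$. If $c=0$, then $P$ itself satisfies SCAR.
\end{proof}

Some knowledge of $\pi$ is indispensable, because the choice $Y=S$ explains any law of $(X,S)$ by SCAR.

\section{Verifying the SCAR assumption without the positive set}

\subsection{Null and alternative hypotheses}\label{sec:hyp}
The null hypothesis $H_0$ consists of all SCAR distributions with prior $\pi$. A possibly randomized test based on $\D$ is \emph{valid at level $\alpha$} if it rejects with probability at most $\alpha$ under each of them. We describe alternatives by two numbers,
\[
\delta(P)=\frac1\pi\sum_{j=1}^Kp_jy_j|e_j-c|,\qquad
\omega(P)=\sum_{j=1}^Kp_j\min(y_j,1-y_j).
\]
The first is the mean absolute deviation of the propensity score of the cells in the positive class. It equals $2c$ times the total variation distance between $P_{Z|S=1}$ and $P_{Z|Y=1}$, so it measures the discrepancy targeted in \cite{TFM}. The second is the Bayes error of predicting $Y$ from $Z$, and measures the overlap of the classes. For $\omega\in[0,1]$, put
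\begin{equation}\label{eq:rate}
w=\omega+\frac1{\sqrt n}+\frac K{n\log n},\qquad
\rho(n,K,\omega)=w+\sqrt w\,\Big(\frac{K}{n\log^3(\ee w\sqrt n)}\Big)^{1/4}.
\end{equation}

An example shows why a new procedure is needed. Let $X$ be uniform on $[0,1]$, $y(x)=x$ and $e(x)=1/2$, so that SCAR holds with $\pi=1/2$. The algorithm of \cite{TFM} approximates $\PP$ by the labeled observations together with about $n/4$ top-ranked unlabeled ones. Suppose that it ranks them by the true function $s$. About $5n/16$ unlabeled observations exceed $1/2$, so with probability tending to one none is selected from $[0,1/2]$. In the limit, this interval holds $1/4$ of the labeled set but only $1/8$ of the approximate positive set. The observed Kolmogorov--Smirnov statistic is thus at least $1/8-o_P(1)$, while the resampled statistics tend to zero in probability. Hence the type I error tends to one.

\subsection{Testing procedure}
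By Lemma \ref{lem:id}, evidence against SCAR has to be evidence that $s$ exceeds $c$ somewhere. We split the data into three parts and proceed in three steps. Let $n\ge4$, $m=\lfloor n/4\rfloor$ and $L=1+\frac12\log n$.

In step (1), we compute an upper confidence bound for $c$. We use it to thin the remaining data so that, under SCAR, no cell is expected to contain more labeled than unlabeled observations. In step (2), a pilot sample discards the cells that look negative and gives each cell a scale of the form
\begin{equation}\label{eq:scale}
r(A,B,u)=\frac{100}{u^2}\Big[(A-B)_++\sqrt{u(A+B+u)}\Big].
\end{equation}
The retained set of cells $\widehat G$ takes the place of the approximate positive set. Mistakes in $\widehat G$ affect only the power. In step (3), we sum over $\widehat G$ the statistics $\widehat\psi_r$ defined in Section \ref{sec:stat}. The steps are repeated for several values of a tuning parameter $\ell$, and the sums are calibrated with
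\[
v_\ell=2m\,\ee^{\ell/2}+8KL\,\ee^{L/2}.
\]
Algorithm \ref{alg} gives the details.

\begin{algorithm}[ht]
\caption{Verifying SCAR without the positive set}\label{alg}
\begin{algorithmic}[1]
\STATE Input: PU data $\D$, class prior $\pi$, partition into $K$ cells, level $\alpha$.
\STATE Draw independent $N_1,N_2\sim\Poi(m)$. If $m+N_1+N_2>n$, return $\widehat p=1$.
\STATE Let $\D_0,\D_1,\D_2$ be consecutive blocks of $m,N_1,N_2$ observations, and let $\widehat\sigma$ be the fraction of labeled observations in $\D_0$.
\FOR{$\ell=1,\ldots,\lfloor 2L\rfloor$}
\STATE Set $c_\ell=\min\{1,(\widehat\sigma+\sqrt{\ell/(2m)})/\pi\}$.
\STATE In copies of $\D_1$ and $\D_2$, independently keep each labeled observation with probability $1-c_\ell$ and each unlabeled one with probability $c_\ell$.
\STATE Let $A_j',B_j'$ count the kept labeled and unlabeled observations of $\D_1$ in cell $j$. Define $A_j,B_j$ in the same way from $\D_2$.
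\STATE Set $\widehat G=\{j:B_j'\le4A_j'+L\}$.
\STATE Set $r_j=r(A_j',B_j',L)$ if $A_j'+B_j'\le2L$, and $r_j=r(A_j',B_j',\ell)$ otherwise.
\STATE Compute $T_\ell=\sum_{j\in\widehat G}\widehat\psi_{r_j}(A_j,B_j)$.
\ENDFOR
\STATE Set $\widehat p=\min\big(\{1\}\cup\{4\ee^{-\ell}:T_\ell\ge(\ee^\ell v_\ell)^{1/2}\}\big)$.
\STATE Output: reject $H_0$ if $\widehat p\le\alpha$.
\end{algorithmic}
\end{algorithm}

\subsection{Test statistics}\label{sec:stat}
For $r>0$ define the entire function
\[
\psi_r(x)=2r\sum_{k\ge1}\frac{(x/r)^k}{(2k)!}=
\begin{cases}
2r\big(\cosh\sqrt{x/r}-1\big),&x\ge0,\\[2pt]
2r\big(\cos\sqrt{-x/r}-1\big),&x\le0.
\end{cases}
\]
The series and the inequality $1-\cos t\le\min(t^2/2,2)$ give
\begin{equation}\label{eq:psi}
\max(x,-4r)\le\psi_r(x)\le0\quad(x\le0),\qquad
\psi_r(x)\ge x+\frac{x^2}{12r}\quad(x\ge0).
\end{equation}
Let $U_k(A,B)$ be the coefficient of $z^k$ in $(1+z)^A(1-z)^B$. Our statistic is
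\[
\widehat\psi_r(A,B)=\sum_{k=1}^{A+B}\psi_r^{(k)}(0)\,U_k(A,B),\qquad
\psi_r^{(k)}(0)=\frac{2\,k!}{(2k)!}\,r^{1-k}.
\]
For independent Poisson counts, it is an unbiased estimator of $\psi_r(EA-EB)$.

Each bound in \eqref{eq:psi} has a role. Nonpositivity on the negative half-line gives validity. The bound $-4r$ limits the harm done by negative cells that were not discarded. The bound $\psi_r(x)\ge x$ lets the deviations $e_j-c$, which average to zero in the positive class, cancel to first order. The quadratic term that remains gives the power.

\section{Theoretical justifications}

We first prove that Algorithm \ref{alg} controls the type I error. We then bound its power, and finally show that no valid test does better. In the first two parts we imagine that the sample continues indefinitely, so that line 2 never stops the algorithm. The actual p-value is at least as large as this idealized one, and the two agree with probability tending to one, uniformly in $P$ and $K$. We begin with the moments of a single cell.

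\begin{lemma}\label{lem:mom}
Let $A,A'\sim\Poi(a)$ and $B,B'\sim\Poi(b)$ be independent, and put $\Delta=a-b$, $\lambda=a+b$.
\begin{enumerate}[label=(\roman*)]
\item For each $r>0$ we have $E\widehat\psi_r(A,B)=\psi_r(\Delta)$ and
\[
V(r):=\Var\,\widehat\psi_r(A,B)\le\lambda\exp\big\{2(\Delta_+/r)^{1/2}+3(\lambda/r^2)^{1/3}\big\}.
\]
\item For each $u>0$ we have $E\big[V(r(A',B',u))^2\big]\le3\lambda^2\ee^u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Poisson generating function gives
\[
E\big[(1+z)^A(1-z)^B(1+z')^A(1-z')^B\big]=\exp(\Delta z+\Delta z'+\lambda zz').
\]
Comparing coefficients, we get $EU_k=\Delta^k/k!$ and
\[
EU_kU_l=\sum_{i\le\min(k,l)}\frac{\lambda^i}{i!}\,\frac{\Delta^{k-i}}{(k-i)!}\,\frac{\Delta^{l-i}}{(l-i)!}.
\]
The absolute values of the terms of $\widehat\psi_r$ sum to at most $r(1+1/r)^{A+B}$, which is square integrable. We may therefore sum term by term, and obtain
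\[
E\widehat\psi_r=\psi_r(\Delta),\qquad V(r)=\sum_{k\ge1}\frac{\lambda^k}{k!}\,\psi_r^{(k)}(\Delta)^2.
\]
Let $F(z)=\sum_{i\ge0}z^i/(2i)!$, so that $\psi_r(x)=2r(F(x/r)-1)$ and $|F(z)|\le\exp(\sqrt{z_+})$ for real $z$. For $k\ge1$, let $\Theta$ have density proportional to $(1-t^2)^{k-1}$ on $[0,1]$. The beta integral gives $E\Theta^{2i}=\frac{(2i)!(2k)!(k+i)!}{i!\,k!\,(2k+2i)!}$. Comparing coefficients yields Poisson's classical formula $F^{(k)}(z)=\frac{k!}{(2k)!}EF(\Theta^2z)$. Since $(2k)!\ge2(k!)^2$, it follows that
\[
|\psi_r^{(k)}(\Delta)|\le r^{1-k}\exp\{(\Delta_+/r)^{1/2}\}/k!.
\]
Now use $\sum_{k\ge1}x^{k-1}/(k!)^3\le\big(\sum_{i\ge0}x^{i/3}/i!\big)^3=\exp(3x^{1/3})$ with $x=\lambda/r^2$.

(ii) Write $\widehat\Delta=A'-B'$, $\widehat\lambda=A'+B'$, $r=r(A',B',u)$ and $t=\sqrt{u/(\lambda+u)}\le1$. By the Poisson moment generating function,
\begin{equation}\label{eq:mgf}
E\exp(\lambda/2-\widehat\lambda)\le1,\qquad E\exp\{t(\Delta-\widehat\Delta)-\lambda t^2\}\le1 .
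\end{equation}
Let $\xi$ be the maximum of zero and these two exponents, so that $E\ee^\xi\le3$. Put $q=1+\xi/u\ge1$. By \eqref{eq:scale},
\begin{align*}
\lambda+u&\le2\widehat\lambda+2\xi+u\le2q(\widehat\lambda+u)\le2qu^3r^2/10^4,\\
\Delta&\le\widehat\Delta+\lambda t+\xi/t\le\widehat\Delta+q\sqrt{u(\lambda+u)}
\le\widehat\Delta_++\sqrt2\,q^{3/2}\sqrt{u(\widehat\lambda+u)}\le\sqrt2\,q^{3/2}u^2r/100 .
\end{align*}
The exponent in (i) is thus at most $(0.24+0.18)qu\le(u+\xi)/2$. Hence $V(r)^2\le\lambda^2\ee^{u+\xi}$, and (ii) follows.
\end{proof}

Fix $\ell$ and condition on $\D_0$. The counts in line 7 are then independent Poisson variables. Both $A_j$ and $A_j'$ have mean $a_j=m(1-c_\ell)p_js_j$, and both $B_j$ and $B_j'$ have mean $b_j=mc_\ell p_j(1-s_j)$. With $\lambda_j=a_j+b_j$ we have
\[
\Delta_j:=a_j-b_j=mp_j(s_j-c_\ell),\qquad \sum_j\lambda_j\le m.
\]
Given also the pilot counts, $T_\ell$ has mean $\mu_\ell=\sum_{j\in\widehat G}\psi_{r_j}(\Delta_j)$, and its variance is the sum of the variances of the cells. By \eqref{eq:mgf} and $L\ge1$,
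\[
\lambda_j\,P(A_j'+B_j'\le2L\,|\,\D_0)^{1/2}\le\lambda_j\min(1,\ee^{L-\lambda_j/4})\le4L.
\]
We apply Lemma \ref{lem:mom}(ii) and the Cauchy--Schwarz inequality to each of the two choices in line 9. Under every $P$, this gives
\begin{equation}\label{eq:var}
E\big[(T_\ell-\mu_\ell)^2\,\big|\,\D_0\big]\le\sqrt3\,m\,\ee^{\ell/2}+4\sqrt3\,KL\,\ee^{L/2}\le v_\ell .
\end{equation}

\begin{theorem}\label{thm:level}
For every SCAR distribution and every $n\ge4$, the p-value of Algorithm \ref{alg} satisfies
\[
P(\widehat p\le t)\le t,\qquad t\in(0,1).
\]
This remains true if the partition is learned from $\D_0$ by an arbitrary method, and if the algorithm is given a positive lower bound on $\pi$ in place of $\pi$.
\end{theorem}

\begin{proof}
Since $E\widehat\sigma=\pi c$, Hoeffding's inequality gives $P(c_\ell<c)\le\ee^{-\ell}$. Using a lower bound on $\pi$ can only increase $c_\ell$. Under SCAR, $s_j=cy_j\le c$ for every partition. Thus on the event $c_\ell\ge c$ all $\Delta_j$ are nonpositive, and $\mu_\ell\le0$ by \eqref{eq:psi}. Inequality \eqref{eq:var} is conditional on $\D_0$, so it also covers learned partitions. With Chebyshev's inequality we obtain
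\[
P\big(T_\ell\ge(\ee^\ell v_\ell)^{1/2}\big)\le2\ee^{-\ell}.
\]
Let $\ell_0$ be the least integer with $4\ee^{-\ell_0}\le t$. Then $P(\widehat p\le t)\le\sum_{\ell\ge\ell_0}2\ee^{-\ell}\le4\ee^{-\ell_0}\le t$.
\end{proof}

We turn to the power, and take the partition to be deterministic from now on. The next lemma bounds $T_\ell$ from below in terms of
\[
\Gamma=\sum_j(\Delta_j)_+\qquad\text{and}\qquad R_\ell=\sqrt{nK/\ell^3}.
\]

\begin{lemma}\label{lem:mean}
Let $\omega(P)\le\omega$, let $1\le\ell\le2L$ be an integer, and let $\beta\in(0,1)$. There is a constant $C$, depending only on $\pi$ and $\beta$, such that with probability at least $1-\beta/2$,
\begin{gather}
|c_\ell-c|\le C\sqrt{\ell/n},\qquad \Gamma\ge m\pi\delta(P)/2-C(n\omega+\sqrt{n\ell}),\label{eq:Gamma}\\
T_\ell\ge\frac{(\Gamma-CK/L)_+^2}{C(\Gamma/\ell^2+R_\ell+K/L)}-C\big(n\omega+\sqrt{n\ell}+K/L+\sqrt{v_\ell}\big).\label{eq:T}
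\end{gather}
\end{lemma}

\begin{proof}
The bound on $|c_\ell-c|$ holds with probability at least $1-\beta/10$ by Chebyshev's inequality. Let $G=\{j:y_j\ge1/2\}$ and $\Delta_j^0=mp_jy_j(e_j-c)$. By the definitions of $c$ and $\delta$,
\[
\sum_j\Delta_j^0=0,\qquad\sum_j(\Delta_j^0)_+=m\pi\delta(P)/2.
\]
For $j\in G$ we have $|\Delta_j-\Delta_j^0|=mp_j|cy_j-c_\ell|\le mp_j(1-y_j+|c_\ell-c|)$. For $j\notin G$ we have $|\Delta_j^0|\le mp_jy_j$. Therefore
\[
\sum_j\big|\Delta_j\mathbf 1\{j\in G\}-\Delta_j^0\big|\le m\omega+m|c_\ell-c|.
\]
This proves \eqref{eq:Gamma}, and also $\sum_{j\in G}\Delta_j\ge-C(n\omega+\sqrt{n\ell})$.

Next define
\[
Q_1=\sum_{j\notin\widehat G}(\Delta_j)_+,\qquad Q_2=\sum_{j\in\widehat G\setminus G}r_j,\qquad Q_3=\sum_jr_j.
\]
By \eqref{eq:psi}, the difference $\psi_r(x)-x_+^2/(12r)$ is at least $x$ and at least $-4r$. We use the first bound on $\widehat G\cap G$ and the second on $\widehat G\setminus G$. The Cauchy--Schwarz inequality then gives
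\begin{equation}\label{eq:mu}
\mu_\ell\ge\sum_{j\in G}\Delta_j-Q_1-4Q_2+\frac{(\Gamma-Q_1)^2}{12Q_3}.
\end{equation}
It remains to bound the means of $Q_1,Q_2,Q_3$, conditionally on $\D_0$.

If $\Delta_j>0$, then $b_j<a_j$ and
\[
P(j\notin\widehat G)\le\ee^{-L/2}E\ee^{B_j'/2-2A_j'}
=\exp\{-L/2+b_j(\ee^{1/2}-1)-a_j(1-\ee^{-2})\}\le\ee^{-L/2-a_j/5}.
\]
As $\Delta_j\le a_j$, we get $EQ_1\le2K\ee^{-L/2}\le2K/L$.

Put $\widehat\lambda_j=A_j'+B_j'$. If $\widehat\lambda_j\le2L$, then $r_j\le400/L$. Otherwise $\widehat\lambda_j>2L\ge\max(\ell,2)$, and
\begin{equation}\label{eq:r}
r_j\le100\Big[(A_j'-B_j')_+/\ell^2+\sqrt{2\widehat\lambda_j/\ell^3}\Big]\le200\widehat\lambda_j .
\end{equation}
If such a cell lies in $\widehat G$, then $\widehat\lambda_j\le5A_j'+L\le5A_j'+\widehat\lambda_j/2$, so $r_j\le2000A_j'$. Since $\sum_{j\notin G}a_j\le m\omega$, we obtain $EQ_2\le400K/L+2000m\omega$.

Finally, $E(A_j'-B_j')_+\le(\Delta_j)_++\sqrt{\lambda_j}$ and $\sum_j\sqrt{\lambda_j}\le\sqrt{mK}$. The first inequality in \eqref{eq:r} thus gives $EQ_3\le C(\Gamma/\ell^2+R_\ell+K/L)$.

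Apply Markov's inequality to $Q_1,Q_2,Q_3$ and, using \eqref{eq:var}, to $(T_\ell-\mu_\ell)^2$, each with failure probability $\beta/10$. Substituting into \eqref{eq:mu} proves \eqref{eq:T}.
\end{proof}

\begin{theorem}\label{thm:power}
Let $\alpha,\beta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C_1$, depending only on $\pi,\alpha,\beta$, such that for all $n\ge4$, all partitions and all $\omega\in[0,1]$,
\[
\omega(P)\le\omega\ \text{ and }\ \delta(P)\ge C_1\rho(n,K,\omega)\quad\Longrightarrow\quad P(\widehat p\le\alpha)\ge1-\beta .
\]
\item Suppose that the partitions used for $n=4,5,\ldots$ are nested, have $K=o(n)$ cells, and together generate the Borel $\sigma$-field. If $P(s(X)>c)>0$, then $P(\widehat p\le\alpha)\to1$. If $P(s(X)>c)=0$, then no test valid at level $\alpha$ rejects with probability above $\alpha$ under $P$.
\end{enumerate}
\end{theorem}

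\begin{proof}
(i) Here $C$ denotes constants depending only on $\pi,\alpha,\beta$. We have $\delta(P)\le1$ and $\rho\ge w\ge n^{-1/2}$. By enlarging $C_1$ we may therefore assume that $w\le1$ and that $n$ is large, so that line 2 stops the algorithm with probability at most $\beta/2$. Put
\[
W=nw,\qquad x=W/\sqrt n\in[1,\sqrt n],\qquad\ell=\lceil\log(4x/\alpha)\rceil .
\]
Then $\log(\ee x)\le\ell\le2L$, $4\ee^{-\ell}\le\alpha$ and $\ee^\ell\le Cx$. Since $K\le W\log n$,
\[
\ee^\ell v_\ell\le C\big(nx^{3/2}+xKn^{1/4}\log n\big)\le CW^2\big(1+n^{-1/4}\log^2n\big)\le CW^2.
\]
Also $n\omega+\sqrt{n\ell}+K/L\le CW$ and $n\rho\ge W+\sqrt{WR_\ell}$. On the event of Lemma \ref{lem:mean}, \eqref{eq:Gamma} gives $\Gamma\ge C_2(W+\sqrt{WR_\ell})$, where $C_2$ can be made arbitrarily large by the choice of $C_1$. For large $C_2$, \eqref{eq:T} yields
\[
T_\ell\ge C^{-1}\min(\Gamma,\Gamma^2/R_\ell)-CW\ge(C_2/C-C)W\ge(\ee^\ell v_\ell)^{1/2}.
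\]
Hence $\widehat p\le4\ee^{-\ell}\le\alpha$.

(ii) Let $\eta=E(s(X)-c)_+>0$. By martingale convergence, $\sum_jp_j(s_j-c)_+\to\eta$. Fix $\ell$ and apply Lemma \ref{lem:mean} with $\omega=1$. On its event, $\Gamma=m(\eta+o(1))$, while $R_\ell$, $K/L$ and $\sqrt{v_\ell}$ are $o(n)$. For large $n$, \eqref{eq:T} gives $T_\ell\ge n(\eta\ell^2/C-C)$, where $C$ does not depend on $\ell$. Choose $\ell$ so that the bracket is positive and $4\ee^{-\ell}\le\alpha$. Then $\liminf P(\widehat p\le\alpha)\ge1-\beta$, and $\beta$ was arbitrary. The last assertion follows from Lemma \ref{lem:id}.
\end{proof}

Note that Algorithm \ref{alg} does not use $\omega$. To prove that its rate is optimal, we need measures that imitate evaluation of a polynomial near the endpoint of an interval. We write $\|\gamma\|$ for the total variation norm of a signed measure, $\gamma=\gamma^+-\gamma^-$ for its Jordan decomposition, and $\pt x$ for the unit mass at $x$.

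\begin{lemma}\label{lem:meas}
There is an absolute constant $C_0\ge1$ with the following property. Let $D\ge1$ be an integer, $r>0$, $0<\theta\le1$, $h=\theta r$ and $M=2D^2r$. Then there are signed measures $\gamma_1,\gamma_2$ on $[0,M]$ such that, for all polynomials $f$ of degree at most $D$,
\[
\int f\,d\gamma_1=f(0)-f(h),\qquad\int f\,d\gamma_2=f(h)+f(-h)-2f(0),
\]
and such that $\|\gamma_k\|\le C_0\theta^k$ and $\int x\,d|\gamma_k|\le C_0\theta^kr$ for $k=1,2$.
\end{lemma}

\begin{proof}
We use Bernstein's growth inequality \cite[Chapter 4]{DL}: a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(|\zeta|+|\zeta^2-1|^{1/2})^D$ at each $\zeta\in\mathbb C$. The increasing affine map of $[r,M]$ onto $[-1,1]$ sends the disc $|z|\le2r$ into the disc $|\zeta+1|\le6/D^2$, where this bound is at most $(1+13/D)^D\le\ee^{13}$. So if $q$ has degree at most $D$ and $|q|\le1$ on $[r,M]$, then $|q(z)|\le\ee^{13}$ for $|z|\le2r$. Cauchy's estimate gives $|q'|\le\ee^{13}/r$ on $[-r,r]$.

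Consequently, in the supremum norm on $[r,M]$, the functionals $q\mapsto-hq(h)$ and $q\mapsto h(q(h)-q(-h))$ on these polynomials have norms at most $2\ee^{13}\theta^kr$, with $k=1$ and $k=2$ respectively. By the Hahn--Banach and Riesz theorems, they are represented by signed measures $\sigma_k$ on $[r,M]$ with the same norms. Set
\[
\gamma_k=x^{-1}\sigma_k-\Big(\int x^{-1}d\sigma_k\Big)\pt0 .
\]
Taking $q(x)=(f(x)-f(0))/x$ proves both identities, and the bounds hold with $C_0=4\ee^{13}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta>0$ and $\alpha+\beta<1$. There are $\kappa>0$ and $n_0$, depending only on $\pi,\alpha,\beta$, such that the following holds for all $n\ge n_0$, all partitions into $K\ge4$ cells and all $\omega\in[0,1]$. Every test valid at level $\alpha$ has power less than $1-\beta$ against some $P$ with
\[
\omega(P)\le\omega\qquad\text{and}\qquad\delta(P)\ge\kappa\min\{1,\rho(n,K,\omega)\}.
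\]
\end{theorem}

The proof first hides an amount of order $w$ of positive mass, in one of three ways that correspond to the three terms of $w$. It then uses the resulting slack to imitate a larger variation of the propensity score under SCAR.

\begin{proof}
Here $C$ denotes constants depending only on $\pi$, and $\varepsilon$ is a sufficiently small positive constant. Terms $o(1)$ refer to $n\to\infty$ with $\varepsilon$ fixed, uniformly in $K$ and $\omega$. We may assume $K\le n\log n$. Indeed, otherwise we use only $\lfloor n\log n\rfloor$ cells, for which already $w\ge1$. Thus $W=nw\le3n$. Fix one of the following cases that holds:
\[
\text{(a) }n\omega\ge W/3,\qquad\text{(b) }\sqrt n\ge W/3,\qquad\text{(c) }K/\log n\ge W/3 .
\]
Put $J=\lfloor K/4\rfloor$, $D'=\lceil2\log n\rceil$ and $h'=\varepsilon/(100D')$. Let $W_0=\varepsilon W$ in cases (a) and (b), and $W_0=Jh'/20$ in case (c). In every case $\varepsilon W/C\le W_0\le\varepsilon W$.

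We concentrate $X$ on one point of each cell. A law of $(X,S)$ is specified by intensities $a_j,b_j\ge0$ with total $\Lambda$, through
\[
P(Z=j,S=1)=a_j/\Lambda,\qquad P(Z=j,S=0)=b_j/\Lambda .
\]
Write $g_j=b_j-a_j$. We construct a null prior and an alternative prior on the intensities, and compare the resulting mixtures of independent counts $\Poi(a_j)$, $\Poi(b_j)$. Cells not mentioned below have intensity zero.

\smallskip\noindent\emph{Step 1: main cells.}
Take $J$ cells with $a_j+b_j=\lambda:=\pi n/J$. Let $\ell_*=\log(\ee W/\sqrt n)$ and $R=\sqrt{nK/\ell_*^3}$, so that $n\rho=W+\sqrt{WR}$. If $R\le W/\varepsilon$, set $g_j=0$ in these cells under both priors.

Suppose now that $R>W/\varepsilon$. Since $W\ge\sqrt n$, this implies $K>\varepsilon^{-2}$. Apply Lemma \ref{lem:meas} with
\[
D=\lceil2\ell_*\rceil,\qquad M=\sqrt{\lambda D}/5,\qquad r=M/(2D^2),\qquad\theta^2=\varepsilon W_0/(Jr).
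\]
We have $Jr=\sqrt{\pi nJ}/(10D^{3/2})\ge R/C$, so $\theta^2\le C\varepsilon^3\le1$. We also have $\lambda\ge D$, and hence $M\le\lambda$. For $K\le n^{3/4}$ this holds because $D=O(\log n)$. For $K>n^{3/4}$ and large $n$ we have $\ell_*\ge\frac15\log n$, and then $R>K/(\varepsilon\log n)$ gives $n/K>\ell_*/(25\varepsilon^2)$, which suffices.

Draw the $g_j$ independently, from $\nu_0$ under the null prior and from $\nu_1$ under the alternative prior, where
\[
\nu_0=\tfrac14\big(2\pt0+\gamma_2^+\big)+z\pt0,\qquad
\nu_1=\tfrac14\big(\pt h+\pt{-h}+\gamma_2^-\big)+z\pt0 .
\]
Since $\gamma_2$ has total mass zero and small norm, the same $z\ge0$ makes both of them probability measures. Their first $D$ moments agree, and
\begin{equation}\label{eq:main}
J\int g\,d\nu_0\le C\varepsilon W_0,\qquad Jh=\sqrt{\varepsilon W_0Jr}\ge\varepsilon\sqrt{WR}/C .
\end{equation}

Let $f_0,f_1$ be the mixture laws of the two counts in one cell, and let $f_*$ be their law when $g=0$. Then $f_0\ge f_*/2$. The likelihood ratios for $g$ and $g'$ with respect to $f_*$ have inner product $\exp(gg'/\lambda)$ in $L^2(f_*)$. For $k\ge2$, the $k$th moments of $\nu_1$ and $\nu_0$ differ by at most $C_0\theta^2M^k$. Expanding the exponential and using $k!\ge(k/\ee)^k$, we get
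\[
\chi^2(f_1,f_0)\le2\sum\frac{(f_1-f_0)^2}{f_*}\le2C_0^2\theta^4\sum_{k>D}\frac{(D/25)^k}{k!}\le C\theta^49^{-D}.
\]
Moreover, $J\theta^4=\varepsilon^2W_0^2/(Jr^2)\le C\varepsilon^4D^3W^2/n$ and $W^2/n\le\ee^D$. Hence $J\chi^2(f_1,f_0)\le C\varepsilon^4$. As $1+\chi^2$ is multiplicative over independent cells, the two laws of all main counts are within $C\varepsilon^2$ in total variation.

\smallskip\noindent\emph{Step 2: rare cells.}
These are used only in case (c), where $J\ge\sqrt n/C$. Let $\gamma_1',\gamma_2'$ be given by Lemma \ref{lem:meas} with degree $D'$, scale $1/(100D')$ and $\theta=\varepsilon$. The corresponding point is $h'$, and the interval is $[0,M']$ with $M'=D'/50$. In the coordinates $(a,g)$, the signed measure
\[
\tau=\pt{h'}\otimes\gamma_2'+\gamma_1'\otimes\pt{h'}
\]
is supported in $[0,M']^2$. For polynomials $f$ of degree at most $D'$,
\[
\int f\,d\tau=f(h',-h')+f(0,h')-2f(h',0).
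\]
In addition, $\|\tau\|\le2C_0\varepsilon$, $\int g\,d|\tau|\le2C_0\varepsilon h'$ and $\int a\,d|\tau|\le2C_0h'$.

In $J$ further cells, draw $(a_j,g_j)$ independently from
\[
\nu_0'=\tfrac14\big(2\pt{h',0}+\tau^+\big)+z'\pt{0,0}\quad\text{or}\quad
\nu_1'=\tfrac14\big(\pt{h',-h'}+\pt{0,h'}+\tau^-\big)+z'\pt{0,0},
\]
under the null and the alternative prior respectively. Again $z'\ge0$ normalizes both measures. In both cases $b=a+g\ge0$ and $a+b\le3M'$. The mixed moments agree up to degree $D'$, and
\begin{equation}\label{eq:rare}
J\int g\,d\nu_0'\le C\varepsilon W_0 .
\end{equation}

Expand $\ee^{-a-b}$ in the Poisson probabilities $\ee^{-a-b}a^ib^l/(i!\,l!)$. The terms of total degree at most $D'$ cancel between the two mixtures. The absolute values of all terms of degree $k$, over all $i$ and $l$, sum to $(2a+2b)^k/k!$. The two laws of all rare counts are therefore at total variation distance at most
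\[
J\sum_{k>D'}\frac{(6M')^k}{k!}\le J\,3^{-D'}=o(1).
\]

The total intensity of the rare cells has the same mean $\overline\Lambda\le CJh'\le CW_0$ under both priors. Write this total as $\overline\Lambda+\Xi$. Then $\Var\,\Xi\le3M'\overline\Lambda\le CJ=o(W_0^2)$, so $|\Xi|\le W_0/4$ with probability $1-o(1)$. In cases (a) and (b), put $\overline\Lambda=\Xi=0$.

\smallskip\noindent\emph{Step 3: remaining cells.}
Add one \emph{bulk cell} with $a=b=(\pi n+W_0-\overline\Lambda)/2$. Add also \emph{unlabeled cells}, which have $a=0$ and total intensity $\Lambda_u=2(1-\pi)n-W_0$. Both quantities are at least $n/C$.

In cases (a) and (b) there are two unlabeled cells, with intensities $W_0$ and $\Lambda_u-W_0$. In case (c), put $q=\lceil2\log_2(2n)\rceil$. We take $q$ unlabeled cells with intensities $\Lambda_u2^{-1},\ldots,\Lambda_u2^{-q}$, and two more that share $\Lambda_u2^{-q}\le1/n$. Under the null prior they share it equally. Whatever the split, these last two cells are empty with probability $1-o(1)$.

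We have used $J+3\le K$ cells in cases (a) and (b), and $2J+q+3\le K$ cells in case (c) for large $n$. The total intensity is $\Lambda=2n+\Xi$. The main, rare and bulk cells together have intensity $2\pi n+W_0+\Xi$.

\smallskip\noindent\emph{Step 4: the null prior produces SCAR distributions.}
Under this prior all $g_j\ge0$, so all $s_j\le1/2$. By \eqref{eq:main}, \eqref{eq:rare} and Markov's inequality, with probability at least $1-C\varepsilon-o(1)$ we have $|\Xi|\le W_0/4$ and the sum $\Sigma$ of the $g_j$ over the main and rare cells is at most $W_0/2$. In that event,
\[
2\sum_ja_j=2\pi n+W_0+\Xi-\Sigma\in[\pi\Lambda,\,2\pi\Lambda].
\]
Thus $c=P(S=1)/\pi\in[1/2,1]$. Setting $e_j=c$ and $y_j=s_j/c$ defines a SCAR distribution with prior $\pi$.

\smallskip\noindent\emph{Step 5: the alternative prior produces admissible alternatives.}
We assign classes so that the positive intensity is exactly $\pi\Lambda$. The main cells are always entirely positive.

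In cases (a) and (b), declare the bulk cell and the first unlabeled cell positive, and the second unlabeled cell negative. The positive intensity is then too large by $2W_0$. In case (a), we declare a part $2W_0$ of the unlabeled intensity of the bulk cell negative. This leaves the law of the counts unchanged, and $\omega(P)=W_0/n\le3\varepsilon\omega\le\omega$. In case (b), we instead move that part to the second unlabeled cell, so that $\omega(P)=0$. Two Poisson means of order $n$ then change by $2W_0\le6\varepsilon\sqrt n$, which costs at most $C\varepsilon$ in total variation.

In case (c), declare the rare cells with $(a,g)=(0,h')$ negative, and the other rare cells and the bulk cell positive. With probability $1-o(1)$, we have $|\Xi|\le W_0/4$ and there are at least $J/5$ negative rare cells. Their total intensity $\Lambda_-$ then lies in $[4W_0,20W_0]$. The missing positive intensity is
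\[
\Lambda_--W_0-(1-\pi)\Xi\in[W_0,20W_0]\subset[0,\Lambda_u].
\]
By binary expansion, it is the total intensity of some of the first $q$ unlabeled cells plus a remainder in $[0,\Lambda_u2^{-q}]$. Give this remainder to one of the last two cells. Declare these cells positive and the other unlabeled cells negative. Then the prior is $\pi$ and $\omega(P)=0$.

In all cases, positive cells with $e_j=0$ have total intensity at least $W_0$, and the bulk cell ensures $c\ge1/C$. Hence $\delta(P)\ge\varepsilon W/(Cn)$. If $R\le W/\varepsilon$, this already gives
\begin{equation}\label{eq:sep}
\delta(P)\ge\varepsilon^{3/2}\rho/C .
\end{equation}
If $R>W/\varepsilon$, then with probability at least $1-C/J\ge1-C\varepsilon^2$ each of the values $g=h$ and $g=-h$ occurs in at least $J/5$ main cells. The propensity scores of these two groups differ by $h/\lambda$, so $\delta(P)\ge Jh/(5\pi\Lambda)$. By \eqref{eq:main}, inequality \eqref{eq:sep} holds again.

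\smallskip\noindent\emph{Step 6: conclusion.}
The two mixture laws of the counts are within $C\varepsilon+o(1)$ in total variation. Given a valid test, order the counted observations at random and apply the test to the first $n$ of them. If there are fewer than $n$, do not reject. Given the intensities and a total count of at least $n$, the test receives an iid sample from the corresponding law of $(X,S)$. On the events of Steps 4 and 5 we have $\Lambda\ge3n/2$, so the total count is at least $n$ with probability $1-o(1)$.

By Step 4, the rejection probability under the null mixture is at most $\alpha+C\varepsilon+o(1)$. A bound of the same form therefore holds under the alternative mixture. By Step 5, it also holds for the power against some $P$ that satisfies $\omega(P)\le\omega$ and \eqref{eq:sep}. Choosing $\varepsilon$ small and then $n_0$ large makes this bound less than $1-\beta$.
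\end{proof}

\section{Comparison with the oracle}

Fix $\pi,\alpha,\beta$ with $\alpha+\beta<1$. Let $\delta^*$ be the infimum of those $t>0$ for which some test valid at level $\alpha$ has power at least $1-\beta$ against all $P$ with $\omega(P)\le\omega$ and $\delta(P)\ge t$. Define $\delta^*_{\rm or}$ in the same way for tests that also observe $\PP$, as in Theorem 1 of \cite{TFM}. Below, $\asymp$ denotes equality up to factors depending only on $\pi,\alpha,\beta$.

\begin{corollary}\label{cor:oracle}
For large $n$, all $K\ge4$ and all $\omega\in[0,1]$, we have $\delta^*\asymp\min\{1,\rho(n,K,\omega)\}$. Along any sequence with $n\to\infty$ and $4\le K\le n$, the ratio $\delta^*/\delta^*_{\rm or}$ is bounded if and only if
\[
\omega=O(n^{-1/2})\qquad\text{and}\qquad K=O(\sqrt n\log n).
\]
\end{corollary}

\begin{proof}
The first assertion combines Theorems \ref{thm:level}--\ref{thm:lower}.

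For the second, note that $\delta(P)$ is the total variation distance between $P_{Z,S|Y=1}$ and the product of its marginals. This is within a factor of three of the distance to the nearest product distribution. An oracle test can thus apply any independence test to the positive observations, whose number is binomial with mean $n\pi$. Conversely, any independence problem on $\{1,\ldots,K-1\}\times\{0,1\}$ becomes an oracle problem with $\omega(P)=0$ if all negative observations are put in the last cell.

Diakonikolas and Kane \cite{DK} proved that distinguishing product distributions on $\{1,\ldots,K\}\times\{0,1\}$ from those at distance at least $t$ from every product requires, and can be done with, order $\max(K^{1/2}t^{-2},K^{2/3}t^{-4/3})$ observations. By repetition, the choice of $\alpha$ and $\beta$ affects only the constants. So $\delta^*_{\rm or}\asymp K^{1/4}n^{-1/2}\le n^{-1/4}$ for $K\le n$. With $x=w\sqrt n=1+\omega\sqrt n+K/(\sqrt n\log n)$, formula \eqref{eq:rate} gives
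\[
\frac{\rho(n,K,\omega)}{K^{1/4}n^{-1/2}}=\frac{x}{K^{1/4}}+\frac{\sqrt x}{\log^{3/4}(\ee x)} .
\]
This is bounded exactly when $x$ is bounded. Truncating $\rho$ at $1$ does not change the conclusion, because $\delta^*_{\rm or}\to0$.
\end{proof}

Table \ref{tab:rates} gives examples. Its third row shows that $\delta^*$ can be polynomially larger than both the overlap and the oracle rate. The last two rows show that the oracle can matter even when the classes are perfectly separated.

\begin{table}[ht]
\centering
\caption{Order of the smallest detectable deviation from SCAR.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Number of cells $K$ & Overlap $\omega$ & Positive set known & PU data only\\
\midrule
bounded & any & $n^{-1/2}$ & $\omega+n^{-1/2}$\\
$O(\sqrt n\log n)$ & $O(n^{-1/2})$ & $K^{1/4}n^{-1/2}$ & $K^{1/4}n^{-1/2}$\\
$n^{1/2}$ & $n^{-1/3}$ & $n^{-3/8}$ & $n^{-7/24}(\log n)^{-3/4}$\\
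$n^a$, fixed $1/2<a<1$ & $0$ & $K^{1/4}n^{-1/2}$ & $(K/n)^{3/4}(\log n)^{-5/4}$\\
$n$ & $0$ & $n^{-1/4}$ & $1/\log n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
The type I error of a test of SCAR can be controlled in finite samples using only PU data and a lower bound on the class prior. When the prior is known, the proposed test detects every alternative that is detectable at all, and it attains the minimax rate for every partition into at least four cells and every degree of overlap. The cost of not observing the positive set is governed by $w$, which adds up the overlap of the classes, the sampling fluctuation of the fraction of positives, and the mass that can be hidden in rare cells.

These guarantees concern a new statistic, since the example in Section \ref{sec:hyp} rules them out for the procedure of \cite{TFM} with ideal ranking. The optimality is up to constants and in the worst case over the labeling frequency. The calibration by Chebyshev's inequality is conservative, and we have not evaluated the test empirically. A sharper calibration, and the dependence of the rate on small values of $c$ and $\pi$, are left for future work.

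\end{document}
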